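# Exact Decay Conditions for Regularized Matrix-Splitting Methods for Symmetric Positive Semidefinite Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a nonincreasing regularization parameter may vanish in matrix-splitting methods for solvable, symmetric, positive semidefinite cone complementarity problems. The splittings treated include all regular splittings and block SOR with possibly singular diagonal blocks. We give three conditions on the parameters. They are necessary and sufficient for convergence to the least-norm solution, with all such splittings, on all second-order cone problems, on all finite-dimensional problems with convex constraints, and on all such problems in Hilbert spaces, respectively. The usual condition $\sum\delta_k=\infty$ suffices in none of these cases. For instance, $\delta_k=1/(k+1)$ works in every finite dimension, but projected Gauss–Seidel with this choice can be unbounded in $\ell^2$. For weakly regular splittings in finite dimensions, $\delta_k=(k+1)^{-p}$ always works if and only if $0<p\le1/2$.

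**Key words:** *regularization, matrix-splitting, block SOR, least-norm solution, second-order cone complementarity problem*

**Mathematics Subject Classification:** *90C33, 65F10, 90C25*

## 1 Introduction

The linear second-order cone complementarity problem (LSOCCP) asks for $z\in\mathbb R^n$ with

$$z\in\mathcal K,\qquad Mz+q\in\mathcal K,\qquad z^T(Mz+q)=0,\tag{1.1}$$

where $\mathcal K$ is a product of cones $\mathcal K^{l}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$. Our standing assumptions are that $M$ is symmetric positive semidefinite and that a solution exists. The solution set may be unbounded.

For the nonnegative orthant, Luo and Tseng [9] proved that every regular splitting $M=B+C$ gives a convergent iteration; see also [4]. Hayashi et al. [6] and Zhang and Yang [15] developed block successive overrelaxation (SOR) methods for (1.1) with positive definite $M$. When $M$ is only semidefinite, its diagonal blocks may be singular. A block splitting then need not be regular, and its subproblems may have no solution. Zhang and Yang handled the semidefinite case by adding a small fixed multiple of the identity, which changes the problem.

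Wang and Lin [12] replaced this fixed parameter by a sequence $\delta_k\downarrow0$. For $B=\lambda I$, under a condition that makes the solution set bounded, they showed that all accumulation points are solutions. Their iteration can be written as

$$z^{k+1}=\frac{\lambda}{\lambda+\delta_k}\,\Pi_{\mathcal K}\big(z^k-\lambda^{-1}(Mz^k+q)\big).$$

This is Halpern's iteration [5] for a nonexpansive map. By Wittmann's theorem [14], it converges to the least-norm solution, even in Hilbert space, whenever $\sum\delta_k=\infty$. The same condition governs the proximal and gradient methods of Cabot [3], Solodov [10] and Latafat et al. [7]. Those proofs estimate the distance from the iterates to a solution, and they do not apply to Gauss–Seidel sweeps.

In this paper we find exactly which sequences $\{\delta_k\}$ are admissible for such sweeps. A *schedule* is a sequence $1\ge\delta_0\ge\delta_1\ge\cdots>0$ that tends to zero. Put

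$$j':=j+\lceil1/\delta_j\rceil,\qquad\rho_j:=\delta_j/\delta_{j'},\qquad\tau(j,k):=\sum_{l=j}^{k-1}\delta_l,$$

and consider three conditions.

**(H1)** $\sum\delta_k=\infty$, and $\rho_j=O(\delta_j^{-\varepsilon})$ for every $\varepsilon>0$.

**(H2)** $\sup_j\rho_j<\infty$.

**(H3)** $\sup_{j\le k}\,(\delta_j/\delta_k)\,e^{-\varepsilon\tau(j,k)}<\infty$ for every $\varepsilon>0$.

Since $1/\rho_j\le\tau(j,j')\le2$, we have (H3) ⇒ (H2) ⇒ (H1).

In Section 2 we define *controlled* splittings. They include all regular splittings and block SOR with $0<\omega<2$ and arbitrary diagonal blocks. Our main result is that the regularized method converges to the least-norm solution, for every problem in a class below, every controlled splitting and every feasible initial point, **if and only if** the corresponding condition holds.

| Problem class | Condition | Satisfied by | Violated by |
|---|---|---|---|
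| LSOCCP | (H1) | $1/((k+2)\log(k+2))$ | some nonsummable schedules |
| closed convex constraint set, finite dimension | (H2) | $1/(k+1)$ | $1/((k+2)\log(k+2))$ |
| closed convex constraint set, Hilbert space | (H3) | $(k+1)^{-p}$, $0<p<1$ | $1/(k+1)$ |

Condition (H1) suffices for all semialgebraic closed convex sets, including semidefinite cones. Each necessity statement is proved with a cone and a Gauss–Seidel splitting. For (H1), one block consists of several second-order cones.

The rest of the paper is arranged as follows. Section 2 describes the method. Section 3 proves sufficiency, and Section 4 proves necessity. Section 5 treats weakly regular splittings.

## 2 Regularized Matrix-Splitting Method

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space, and let $M$ be bounded, self-adjoint and positive semidefinite. We study

$$\min\ f(z):=\tfrac12\langle Mz,z\rangle+\langle q,z\rangle\quad\text{s.t.}\quad z\in\mathcal K.\tag{2.1}$$

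For a cone $\mathcal K$ this is equivalent to a complementarity problem, and for second-order cones it is equivalent to (1.1). The solution set $S$ is assumed nonempty, and $z^*$ denotes its element of least norm.

A splitting $M=B+C$ into bounded operators is *weakly regular* if $\langle(B-C)v,v\rangle\ge0$ for all $v$. In that case

$$|v|_R:=\langle(B-C)v,v\rangle^{1/2}$$

is a seminorm. The splitting is *regular* if this seminorm is equivalent to the norm.

**Algorithm 2.1.**

S0. Fix a weakly regular splitting $(B,C)$, a schedule $\{\delta_k\}$ and $z^0\in\mathcal K$. Set $k:=0$.

S1. Find $z^{k+1}\in\mathcal K$ such that

$$\langle(B+\delta_kI)z^{k+1}+Cz^k+q,\ x-z^{k+1}\rangle\ge0\quad\text{for all }x\in\mathcal K.\tag{2.2}$$

S2. Increase $k$ by one and go to S1.

Since $2B=M+(B-C)$, the operator $B+\delta_kI$ is strongly monotone. Hence (2.2) has a unique solution.

We call a weakly regular splitting *controlled* if there is $b>0$ with

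$$|\langle Cv,v'\rangle|\le b\,|v|_R\,|v'|_R\quad\text{for all }v,v'.\tag{2.3}$$

Regular splittings are clearly controlled. Now partition $M$ into $m\times m$ blocks and write $M=D+L+L^T$, with $D$ block diagonal and $L$ strictly block lower triangular. Block SOR uses $B=D/\omega+L$ with $0<\omega<2$. Then

$$|v|_R^2=(2/\omega-1)\langle Dv,v\rangle,\qquad C=(1-1/\omega)D+L^T.$$

Semidefiniteness of $M$ gives $|\langle M_{ij}v_j,v_i'\rangle|^2\le\langle M_{jj}v_j,v_j\rangle\langle M_{ii}v_i',v_i'\rangle$. Thus (2.3) holds even if $D$ is singular. When $\omega=1$ and $\mathcal K$ is a product over the blocks, S1 minimizes $f+\frac{\delta_k}2\|\cdot\|^2$ over each block in turn. This is the regularized Gauss–Seidel method.

Let $F:=f-f(z^*)$ on $\mathcal K$ and $F:=+\infty$ elsewhere. Put

$$\varphi:=\tfrac12\|\cdot\|^2,\qquad\varphi^*:=\varphi(z^*),\qquad F_k:=F+\delta_k\varphi,$$

$$s_k:=|z^{k+1}-z^k|_R,\qquad w^k:=C(z^{k+1}-z^k),$$

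$$E_k:=\big(F_k(z^k)/\delta_k-\varphi^*\big)_+,\qquad\hat E_k:=F_k(z^{k+1})/\delta_k-\varphi^*.$$

The letter $c$ denotes positive constants that do not depend on iteration indices and may change from line to line. Inequality (2.5) below is the descent property of [12, Lemma 3.1].

**Lemma 2.1.** *For all $k$ and $x\in\mathcal K$ we have $w^k\in\partial F_k(z^{k+1})$ and*

$$F_k(z^{k+1})-F_k(x)\le\langle w^k,z^{k+1}-x\rangle-\tfrac{\delta_k}2\|z^{k+1}-x\|^2\le\frac{\|w^k\|^2}{2\delta_k},\tag{2.4}$$

$$F_{k+1}(z^{k+1})\le F_k(z^{k+1})\le F_k(z^k)-\tfrac12s_k^2-\tfrac{\delta_k}2\|z^{k+1}-z^k\|^2.\tag{2.5}$$

*If the splitting is controlled, there is $a>0$, depending only on $b$ and $\|B-C\|$, such that*

$$\hat E_k\le e^{-a\delta_k}E_k.\tag{2.6}$$

*For any weakly regular splitting, $E_k\to0$ implies $\|z^k-z^*\|\to0$.*

*Proof.* Condition (2.2) says that $w^k\in\partial F_k(z^{k+1})$. Expanding the quadratic, with $v=z^{k+1}-x$, gives

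$$F_k(z^{k+1})-F_k(x)\le\langle w^k,v\rangle-\tfrac12\langle(M+\delta_kI)v,v\rangle.$$

This implies (2.4). Taking $x=z^k$ and using $M-2C=B-C$ gives (2.5).

By (2.3), $a'\|w^k\|^2\le s_k^2$ for some $a'>0$. By (2.4) with $x=z^*$, $\hat E_k\le\|w^k\|^2/(2\delta_k^2)$. Hence

$$\hat E_k\le E_k-\frac{s_k^2}{2\delta_k}\le E_k-a'\delta_k\hat E_k,$$

and (2.6) holds with $a=\log(1+a')$.

If $E_k\to0$, then $F(z^k)\to0$ and $\limsup\|z^k\|\le\|z^*\|$. So every weak accumulation point is $z^*$, and the bound on the norms makes the convergence strong. □

## 3 Convergence of the Regularized Method

We begin with (H3). The argument refines the classical analysis of iterative regularization [1, 8], which uses pointwise conditions such as $\delta_k-\delta_{k+1}=o(\delta_k^2)$.

**Theorem 3.1.** *If the splitting is controlled and* (H3) *holds, then $z^k\to z^*$ in norm, in any Hilbert space.*

*Proof.* Let $\eta_j:=\sup_{l>j}(\varphi^*-\varphi(z^l))_+\le\varphi^*$. For $k\ge j$, (2.6) gives

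$$\delta_{k+1}E_{k+1}\le e^{-a\delta_k}\delta_kE_k+(\delta_k-\delta_{k+1})\eta_j.$$

By (H3) with $\varepsilon=a/2$, we have $e^{-a\tau(l+1,k)}\le c\,\delta_k^2/\delta_l^2$ for $l<k$. Also $\sum_{l<k}(\delta_l-\delta_{l+1})/\delta_l^2\le1/\delta_k$. Unrolling the recursion therefore yields

$$E_k\le c\,(\delta_k/\delta_j)E_j+c\,\eta_j\qquad(k\ge j).$$

With $j=0$ we see that $\{E_k\}$ is bounded. So $\{z^k\}$ is bounded and $F(z^k)\to0$. All weak accumulation points lie in $S$, whence $\eta_j\to0$. Letting $k\to\infty$ and then $j\to\infty$ gives $E_k\to0$. □

This argument fails for $\delta_k=1/(k+1)$. To go further we show that, in finite dimensions, $F(z^k)$ is much smaller than $\delta_k$. For $t\ge0$ define

$$\psi(t):=\sup\{\operatorname{dist}(z,S)/N:\ N\ge1,\ \|z\|\le N,\ F(z)\le tN\}.$$

This function is bounded by $1+\|z^*\|$.

**Lemma 3.2.** *In finite dimensions, $\psi(t)\to0$ as $t\to0$. If $\mathcal K$ is also semialgebraic, then $\psi(t)\le ct^\beta$ for some $\beta>0$.*

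*Proof.* Let $\|z_i\|\le N_i$, $N_i\ge1$ and $F(z_i)/N_i\to0$. We may pass to subsequences. If $\{N_i\}$ is bounded, the accumulation points of $\{z_i\}$ lie in $S$.

Otherwise assume $N_i\to\infty$ and $z_i/N_i\to v$. For each $t\ge0$ and large $i$, convexity gives

$$F\big(z^*+t(z_i-z^*)/N_i\big)\le tF(z_i)/N_i\to0,$$

so $z^*+tv\in S$. Hence $\operatorname{dist}(z_i,S)\le\|z_i-z^*-N_iv\|=o(N_i)$.

If $\mathcal K$ is semialgebraic, so is $\psi$, by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero at the origin is $O(t^\beta)$ there for some $\beta>0$ [2]. □

Define $j_0:=0$ and $j_{r+1}:=j_r'$. For $r\ge1$ put

$$\Lambda_r:=\frac{\delta_{j_{r-1}}}{\delta_{j_{r+1}}}=\rho_{j_{r-1}}\rho_{j_r},\qquad\psi_r:=\psi\Big(\sqrt{F_0(z^0)\,\delta_{j_{r-1}}}\Big).$$

The next lemma is the main estimate. Its last step is Widman's hole-filling device [13], applied backwards in the iteration index.

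**Lemma 3.3.** *For a controlled splitting there are $c>0$ and $\alpha\in(0,1]$ such that, for $r\ge1$ and $j_r\le k\le j_{r+1}$,*

$$F(z^k)\le c\,\delta_{j_{r-1}}\Lambda_r\,(1+\varphi^*+E_{j_{r-1}})\,(\psi_r+\delta_{j_{r-1}})^\alpha.$$

*Proof.* Write $j=j_{r-1}$, $\delta=\delta_j$, $T=\lceil1/\delta\rceil$ and $N^2=2\Lambda_r(1+\varphi^*+E_j)$. For $j\le l\le j_{r+1}$, (2.5) gives $\|z^l\|\le N$ and

$$F(z^l)\le\min\{F_0(z^0),\delta N^2\}\le\sqrt{F_0(z^0)\delta}\,N.$$

Thus $\operatorname{dist}(z^l,S)\le N\psi_r$. For integers $1\le t\le T$ define

$$Y(t):=2F(z^k)+\sum_{l=k-t+1}^{k-1}s_l^2.$$

This function is nondecreasing. Since $k-T\ge j$, (2.5) gives $Y(t)\le\delta N^2$.

Fix $t$ and put $i=k-t$. Let $\bar z$ be a point of least norm among $z^{i+1},\dots,z^k$, and let $x$ be its projection onto $S$. Then $\|x-\bar z\|\le N\psi_r$ and $\|x\|\le\|\bar z\|+\|z^*\|\le2N$. Hence $\varphi(x)-\varphi(\bar z)\le2N^2\psi_r$.

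For $i<l\le k$, the quantity $F(z^l)+\delta_l(\varphi(z^l)-\varphi(\bar z))$ has a nonnegative second term. By (2.5), it falls by at least $s_l^2/2$ from $l$ to $l+1\le k$. Using (2.4) and (2.3), we obtain

$$\begin{aligned}\tfrac12Y(t)&\le F_i(z^{i+1})-\delta_i\varphi(\bar z)\\&\le F_i(z^{i+1})-F_i(x)+2\delta N^2\psi_r\\&\le b\,s_i\,|z^{i+1}-x|_R+2\delta N^2\psi_r.\end{aligned}$$

The Cauchy–Schwarz inequality gives $|z^{i+1}-x|_R\le\sqrt{tY(t)}+cN\psi_r$. By Young's inequality,

$$Y(t)\le c\,\big(t\,s_{k-t}^2+N^2\psi_r^2/t+\delta N^2\psi_r\big).\tag{3.1}$$

Suppose $t\ge t_0:=\lfloor\psi_rT\rfloor+1$ and $2t\le T$. Then $\psi_r/t\le\delta$. Some $\bar t\in[t,2t)$ satisfies $s_{k-\bar t}^2\le(Y(2t)-Y(t))/t$. Applying (3.1) at $\bar t$ gives

$$Y(t)\le c\,\big(Y(2t)-Y(t)+\delta N^2\psi_r\big),$$

where we may take $c\ge1$. With $2^{-\alpha}=c/(1+c)$, it follows that

$$Y(t)\le2^{-\alpha}Y(2t)+\delta N^2\psi_r.$$

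If $t_0\le T$, iterate this along $t_0,2t_0,4t_0,\dots$. Since $t_0/T\le\psi_r+\delta$, we get

$$2F(z^k)\le Y(t_0)\le c\,\delta N^2(\psi_r+\delta)^\alpha.$$

If $t_0>T$, then $\psi_r+\delta>1$ and the assertion follows from $F(z^k)\le\delta N^2$. □

**Theorem 3.4.** *Let the space be finite-dimensional and the splitting controlled. Then $z^k\to z^*$ if*

(i) (H2) *holds, or*

(ii) (H1) *holds and $\mathcal K$ is semialgebraic, as it is for the LSOCCP.*

*Proof.* By (2.6),

$$E_{k+1}\le e^{-a\delta_k}E_k+F(z^{k+1})\,(1/\delta_{k+1}-1/\delta_k).$$

Put $u_r:=E_{j_r}$. For $j_r\le k\le j_{r+1}$, Lemma 3.3 then gives

$$E_k\le e^{-a\tau(j_r,k)}u_r+\pi_r(1+\varphi^*+u_{r-1}),\tag{3.2}$$

where

$$\pi_r:=c\,\Lambda_r^2\,(\psi_r+\delta_{j_{r-1}})^\alpha\,(1-\delta_{j_{r+1}}/\delta_{j_r}).$$

By Lemma 2.1, it suffices to show that $\pi_r\to0$ and $u_r\to0$.

(i) Here $\Lambda_r$ is bounded, so $\pi_r\to0$ by Lemma 3.2. Also $e^{-a\tau(j_r,j_{r+1})}\le\lambda$ for a fixed $\lambda<1$. Once $\pi_r\le(1-\lambda)/2$, (3.2) gives $u_{r+1}\le\max\{u_r,u_{r-1},1+\varphi^*\}$. So $\{u_r\}$ is bounded, and $\limsup u_r\le\lambda\limsup u_r$. Hence $u_r\to0$.

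(ii) By (H1), $\delta_{j_{r-1}}^2=O(\delta_{j_r})$ and $\Lambda_r=O(\delta_{j_{r-1}}^{-\varepsilon})$ for every $\varepsilon>0$. Lemma 3.2 therefore gives $\gamma\in(0,1)$ with

$$\pi_r\le c\,\delta_{j_r}^{\gamma-1}(\delta_{j_r}-\delta_{j_{r+1}})\le c\int_{\delta_{j_{r+1}}}^{\delta_{j_r}}t^{\gamma-1}\,dt.$$

Thus $\sum\pi_r<\infty$. By (3.2), the quantity $1+\varphi^*+\max_{l\le r}u_l$ grows by at most the factor $1+\pi_r$ at step $r$, so it is bounded. Consequently

$$u_r\le e^{-a\tau(j_l,j_r)}u_l+c\sum_{i\ge l}\pi_i\qquad(r\ge l\ge1).$$

Let $r\to\infty$, using $\sum\delta_k=\infty$, and then let $l\to\infty$. □

## 4 Necessity of the Decay Conditions

Additive constants in $f$ are ignored in this section.

### 4.1 Finite-dimensional problems

Both constructions use two blocks, $\xi\in\mathcal K_1$ and $x\in\mathbb R_+$, and the objective

$$f(\xi,x)=\tfrac12(\xi_1+x-1)^2+g(\xi).$$

Here $\mathcal K_1$ is a closed convex cone and $g$ is a convex polynomial of degree at most two. Both are invariant under a change of sign of $\xi_1$. Moreover, $g\ge0$ on $\mathcal K_1$, and $g$ vanishes at a point of $\mathcal K_1$ with $\xi_1=0$. The problem is therefore solvable. Define

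$$\Phi_\delta(y):=\min_{\xi\in\mathcal K_1}\big\{\tfrac12(\xi_1-y)^2+g(\xi)+\tfrac\delta2\|\xi\|^2\big\}.$$

This is the Moreau envelope of an even closed convex function of $\xi_1$. So $\Phi_\delta$ is even and convex. The first coordinate of the minimizer equals $y-\Phi_\delta'(y)$. It is nondecreasing in $y$ and lies in $[0,y]$ for $y\ge0$.

Run the regularized Gauss–Seidel method from the origin and put $y^k:=1-x^k$. Then $\xi^{k+1}$ attains $\Phi_{\delta_k}(y^k)$, and

$$y^0=1,\qquad y^{k+1}=\frac{y^k-\Phi_{\delta_k}'(y^k)+\delta_k}{1+\delta_k}\in[0,1].\tag{4.1}$$

**Lemma 4.1.** *Fix $j$ and $\eta\in(0,1/4]$. Suppose that*

$$\Phi_\delta(2\eta)-\Phi_\delta(0)\le\eta\delta/2+\eta^2\delta_j/4\quad\text{for all }\delta\in(0,1].$$

*Then $y^{j'}\ge\eta/2$.*

*Proof.* Convexity gives $\Phi_\delta'\le\delta/2+\eta\delta_j/4$ on $[0,\eta]$. The right side of (4.1) is nondecreasing in $y^k$, so

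$$y^{k+1}\ge\min\{y^k,\eta\}+\frac{\delta_k-\eta\delta_j}{4(1+\delta_k)}.$$

Hence $y^k\ge\eta$ for $k\le j$. Each later step lowers $\min\{y^k,\eta\}$ by at most $\eta\delta_j/4$, and $j'-j\le2/\delta_j$. □

**Theorem 4.2.** *If* (H1) *fails, there is a solvable LSOCCP with symmetric positive semidefinite $M$ on which the regularized two-block Gauss–Seidel method, from some initial point, does not converge to $z^*$. Each block is a product of second-order cones. If the condition on $\rho_j$ fails, the iterates can be made unbounded.*

*Proof.* If $\sum\delta_k<\infty$, take $f=\frac12(z_1-z_2)^2$ on $\mathbb R_+^2$ and $z^0=(1,1)$. Then $z^*=0$, while $z_2^k=\prod_{l<k}(1+\delta_l)^{-2}$ has a positive limit.

For the condition on $\rho_j$ we use repeated squaring, a device familiar from error bounds [11]. Fix $m\ge1$ and put $P=2^{m-1}$. Let $\xi=(a_i,b_i,c_i)_{i=1}^m$, with $\xi_1=a_1$, and set

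$$\mathcal K_1:=\{\xi:\ 2b_ic_i\ge a_i^2,\ b_i\ge0,\ c_i\ge0\text{ for all }i\},$$

$$g(\xi):=\tfrac12\sum_{i<m}\big[(b_i-a_{i+1})^2+(c_i-1)^2\big]+\tfrac12b_m^2.$$

An orthogonal change of variables within the block turns $\mathcal K_1$ into $(\mathcal K^3)^m$.

We have $\Phi_\delta(0)=(m-1)\delta/(2+2\delta)$. For $y\in[0,1]$, consider the feasible point with $a_i=y^{2^{i-1}}$ for all $i$, with $b_i=a_i^2$ and $c_i=1/(1+\delta)$ for $i<m$, and with $b_m=\delta^{1/4}y^P$ and $c_m=\delta^{-1/4}y^P$. It shows that

$$\Phi_\delta(y)-\Phi_\delta(0)\le\sqrt\delta\,y^{2P}+m\delta y^2.\tag{4.2}$$

Since $\sqrt\delta\,(2\eta)^{2P}\le\eta\delta/4+(2\eta)^{4P}/\eta$, Lemma 4.1 applies with $\eta$ a small constant multiple of $\delta_j^{1/(4P-3)}$. Thus

$$y^{j'}\ge c\,\delta_j^{1/(4P-3)}\quad\text{for all }j.\tag{4.3}$$

Suppose the iterates are bounded by $U$. Write $y=y^k$ and $\Phi=\Phi_{\delta_k}(y)$, which is bounded by (4.2). At $\xi^{k+1}$, each of $|a_1-y|$, $|b_i-a_{i+1}|$ and $b_m$ is at most $\sqrt{2\Phi}$. Using $a_i^2\le2Ub_i$ for $i=m,\dots,1$, we find

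$$|a_m|\le c\Phi^{1/4},\quad|a_{m-1}|\le c\Phi^{1/8},\quad\dots,\quad|a_1|\le c\Phi^{1/(4P)}.$$

So $y^{4P}\le c\Phi\le c(\sqrt{\delta_k}\,y^{2P}+\delta_k)$, which implies $(y^k)^{4P}\le c\delta_k$. Taking $k=j'$ and using (4.3), we obtain

$$\rho_j=O\big(\delta_j^{-3/(4P-3)}\big).$$

If the iterates are bounded for every $m$, the condition on $\rho_j$ in (H1) therefore holds. □

The case $m=1$ has one cone in each block. Thus $\sum\delta_k=\infty$ is already insufficient on $\mathcal K^3\times\mathcal K^1$.

**Theorem 4.3.** *If* (H2) *fails, there is a solvable problem* (2.1) *over a closed convex cone in $\mathbb R^4$ on which the regularized two-block Gauss–Seidel method, started at the origin, is unbounded.*

*Proof.* Let $\kappa_0=1/2$ and $\kappa_i=\kappa_{i-1}^3$. Choose $n_1<n_2<\cdots$ with $\rho_{n_i}\ge\kappa_i^{-3}$. Put $\eta_i=\kappa_{i-1}^2/12$ and $\mu_i=\eta_i\delta_{n_i}/8$. Then $\mu_i$ decreases, $\mu_{i+1}=o(\mu_i)$, and $\kappa_i+\mu_i=o(\eta_i)$. Take

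$$\mathcal K_1:=\{(\xi_1,u,t):\ u\ge0,\ t\ge0,\ t\ge\mu_i(|\xi_1|-\kappa_iu)\text{ for all }i\ge1\},\qquad g:=t.$$

We have $\Phi_\delta(0)=0$. For $y\ge0$, the feasible point $(y,\,y/\kappa_{i-1},\,\mu_iy)$ gives

$$\Phi_\delta(y)\le\mu_iy+\tfrac32\,\delta y^2/\kappa_{i-1}^2.\tag{4.4}$$

So Lemma 4.1 applies with $j=n_i$ and $\eta=\eta_i$. For $k=n_i'$ it gives $y:=y^k\ge\eta_i/2$.

Suppose the iterates are bounded by $U$. Evaluating at $\xi^{k+1}$, we get

$$\Phi_{\delta_k}(y)\ge\tfrac12(\xi_1-y)^2+\mu_i(\xi_1-\kappa_iU)\ge\mu_i(y-\kappa_iU-\mu_i/2)=(1-o(1))\mu_iy.$$

Compare this with (4.4) for the index $i+1$. For large $i$ we obtain $\delta_k\ge\mu_i\kappa_i^2/3$. Hence $\rho_{n_i}\le24/(\eta_i\kappa_i^2)=o(\kappa_i^{-3})$, a contradiction. □

### 4.2 Problems in $\ell^2$

The preceding examples rely on a singular block. The next one uses a regular splitting and the nonnegative orthant. We first locate long stretches on which little regularization is applied.

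**Lemma 4.4.** *If* (H3) *fails, there is $\varepsilon\in(0,1]$ such that for every $R\ge3$ some index $j$ satisfies*

$$\tau(j,j+t)\le\varepsilon^{-1}\log(1+2\delta_jt)\quad\text{for all integers }0\le t\le R/\delta_j.$$

*Proof.* Choose $\varepsilon\le1$ for which (H3) fails, and put $d_l=\delta_le^{\varepsilon\tau(0,l)}$. There are $j<k$ with $d_j\ge Rd_k$. We may assume that $j$ maximizes $d_l$ on $[j,k]$. Since $\delta_k\le\delta_j/R$, we also have $d_l\le e\,d_k\le d_j$ for $k\le l\le k+R/\delta_j$.

Thus $\delta_le^{\varepsilon\tau(j,l)}\le\delta_j$ for $j\le l\le j+R/\delta_j$. It follows that $e^{\varepsilon\tau(j,l+1)}-e^{\varepsilon\tau(j,l)}\le2\delta_j$. Sum over $l$. □

**Theorem 4.5.** *If* (H3) *fails, there is a solvable problem* (2.1) *over the nonnegative orthant of $\ell^2$ on which the regularized coordinatewise Gauss–Seidel method is unbounded for some initial point. The matrix $M$ has a constant positive diagonal and a bounded number of nonzero entries per row, so the splitting is regular.*

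*Proof.* We construct finite problems with arbitrarily large amplification and take their direct sum.

*Step 1: the finite problems.* Let $(g_0,\dots,g_{39})$ be the unit vector proportional to $(3,1,3,1,\dots,3,1)$, and let $g_l=0$ for other $l$. For $n\ge3$, let $G=(g_{l-i})\in\mathbb R^{(n+39)\times n}$ and $A=G^TG$. Then $A_{il}=\alpha_{|i-l|}\in[0,1]$, where

$$\alpha_0=1,\qquad\alpha_1=0.585,\qquad\alpha_2=0.95,\qquad\alpha_l=0\quad(l\ge40).$$

Let $P$ be the lower triangular part of $A$, including the diagonal. For $r\in\mathbb R_+^n$ consider

$$f(x,y)=\tfrac12(g_0x_1+y_1-1)^2+\tfrac12\sum_{l\ge2}\big((Gx)_l-y_l\big)^2+r^Tx,\qquad x\in\mathbb R^n_+,\ y\in\mathbb R^{n+39}_+.$$

The point $(0,e_1)$ is a solution. We apply the method to $\beta f$, updating the coordinates of $x$ and then those of $y$. The constant $\beta\ge1$ will not depend on $n$. This is the same as applying the method to $f$ with the schedule $\tilde\delta_k=\delta_k/\beta$.

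Start from $x^0=g_0e_1$, and let $y^0$ be the result of a $y$-update with parameter $\tilde\delta_{-1}:=\tilde\delta_0$. Put $\epsilon_k=\tilde\delta_{k-1}/(1+\tilde\delta_{k-1})$, so that $\tilde\delta_k/2\le\epsilon_k\le\tilde\delta_{k-1}$. As long as $x_1^k\le g_0$,

$$y_1^k=(1-\epsilon_k)(1-g_0x_1^k),\qquad y_l^k=(1-\epsilon_k)(Gx^k)_l\quad(l\ge2).$$

The next $x$-sweep then reads

$$0\le x^{k+1}\ \perp\ P(x^{k+1}-x^k)+\tilde\delta_kx^{k+1}+\epsilon_k(Ax^k-g_0e_1)+r\ \ge0.\tag{4.5}$$

This gives $x_1^{k+1}\le(1-\epsilon_k)x_1^k+\epsilon_kg_0\le g_0$, so (4.5) holds for all $k$. It also gives $\|x^{k+1}\|_\infty\le40\|x^k\|_\infty+1$ for every $r\ge0$.

*Step 2: linear functionals.* Let $p_0=1/2$ and $p_l=100^{1-l}$ for $l\ge1$. Define

$$V_m(x):=\sum_{i=m}^np_{i-m}(Px)_i.$$

We claim that

$$V_{m+1}(x)\ge1.05\,V_m(x)\quad\text{if }x\ge0,\ x_1=\dots=x_{m-1}=0,\ m\le n-2.\tag{4.6}$$

Indeed, the coefficients of $x_m$ and $x_{m+1}$ in $V_m$ are at most $1.1$ and $1.02$. In $V_{m+1}$ they are at least $\alpha_1/2+\alpha_2=1.2425$ and $1/2+\alpha_1=1.085$. Each later coefficient is $100$ times as large in $V_{m+1}$ as in $V_m$.

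For $x\ge0$ we have $\sum_{i\ge m}p_{i-m}x_i\le V_m(x)$. Since $A$ is banded and $p_l\le100p_{l+1}$, we also have $\sum_{i\ge m}p_{i-m}(Ax)_i\le c_0V_m(x)$ for an absolute constant $c_0$. Put $c_1=c_0+2$ and $v=g_0/(8c_1)$. With $\varepsilon$ from Lemma 4.4, fix $\beta$ so large that

$$\eta:=\frac{\log(1+400\beta)}{\varepsilon\beta}\le\min\Big\{\frac v4,\ \frac1{400c_1}\Big\}.$$

Note that $\epsilon_k\le1/\beta\le\eta$. Let $Q_m=\sum_{i\ge m}r_i$. Summing the right-hand inequalities of (4.5) with weights $p_{i-m}$ and dividing by $1+\tilde\delta_k$, we get

$$V_m(x^{k+1})\ge(1-c_1\epsilon_k)V_m(x^k)-Q_m+\tfrac14g_0\epsilon_k\mathbf 1_{\{m=1\}}.\tag{4.7}$$

*Step 3: the choice of $r$.* Take $j$ from Lemma 4.4 with $R=2\beta\cdot100^n$. Put $T=\lceil1/\tilde\delta_j\rceil$, $t_0=j$ and $t_{m+1}=t_m+100^mT$. Then

$$\tau(j,t_m)/\beta\le\eta m\qquad(1\le m\le n).\tag{4.8}$$

For $h\in\mathbb R_+^n$ set

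$$r_i=\frac{h_i}{100^iT}+\epsilon_{t_1}\mathbf 1_{\{i=1\}}.$$

The map $h\mapsto(x_i^{t_i})_{i=1}^n$ is continuous and has bounded range in $\mathbb R_+^n$. By Brouwer's theorem, we may choose $h$ so that $h_i=x_i^{t_i}$ for all $i$.

We claim that $x_i^k=0$ for $k\ge t_{i+1}$. If this holds for all smaller indices, then for $k\ge t_i$, (4.5) gives

$$x_i^{k+1}\le\big(x_i^k-h_i/(100^iT)\big)_+.$$

The claim follows by induction. In particular, (4.6) applies to $x^{t_m}$.

*Step 4: growth.* Define

$$X_m:=\sum_{i=m}^n100^{m-i}V_i(x^{t_i}).$$

Since $h_i\le2V_i(x^{t_i})$, and $T\epsilon_{t_1}\le\eta$ by (4.8), we have

$$TQ_1\le0.02X_1+\eta,\qquad100^mTQ_{m+1}\le0.02X_{m+1}\quad(m\ge1).\tag{4.9}$$

We first show that $X_1\ge v/2$. Otherwise $TQ_1\le v/2$. By (4.7),

$$V_1(x^{k+1})-v\ge(1-c_1\epsilon_k)\big(V_1(x^k)-v\big)+g_0\epsilon_k/8-Q_1.$$

For $k<j$ we have $g_0\epsilon_k/8\ge g_0/(16T)\ge Q_1$. Since $V_1(x^0)\ge v$, it follows that $V_1(x^j)\ge v$. Then $X_1\ge V_1(x^{t_1})\ge v-TQ_1\ge v/2$, a contradiction.

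Next let $1\le m\le n-2$ and $\sigma_m=\sum_{t_m\le k<t_{m+1}}\epsilon_k$. By (4.6), (4.7) and (4.9),

$$X_{m+1}\ge V_{m+1}(x^{t_{m+1}})\ge1.05\,e^{-2c_1\sigma_m}V_m(x^{t_m})-0.02X_{m+1}.$$

Hence

$$X_m=V_m(x^{t_m})+0.01X_{m+1}\le0.99\,e^{2c_1\sigma_m}X_{m+1}.$$

By (4.8), $2c_1\sum_m\sigma_m\le0.005n$. Also $X_{n-1}\le c\sup_k\|x^k\|$. We conclude that

$$\sup_k\|x^k\|\ge c\,(1.005)^nX_1,$$

with $c$ independent of $n$.

*Step 5: the direct sum.* By (4.9) and $X_1\ge v/2$, the linear term of $\beta f$, the initial point and the solution $(0,e_1)$ all have norm $O(X_1)$, uniformly in $n$. Multiply the linear term and the initial point of the $n$-th problem by $1/(nX_1)$. Its solutions and iterates are then multiplied by the same factor.

The direct sum over $n\ge3$ has a square-summable linear term, initial point and solution. Its matrix is positive semidefinite, has diagonal $\beta I$, and has a bounded number of nonzero entries per row. Its iterates satisfy $\sup_k\|z^k\|\ge c\,(1.005)^n/n$ for every $n$. □

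Theorems 3.1, 3.4, 4.2, 4.3 and 4.5 prove the three equivalences stated in Section 1.

## 5 Weakly Regular Splittings

Without (2.3), the last term of (2.5) may be the only source of descent. An example is SOR with $\omega=2$. Regularization still gives convergence, provided it vanishes more slowly.

**Theorem 5.1.** (i) *In finite dimensions, if $\delta_k-\delta_{k+1}=O(\delta_k^3)$, then $z^k\to z^*$ for every weakly regular splitting.*

(ii) *If $\sum\delta_k^2<\infty$, this conclusion fails for some solvable LSOCCP on $\mathcal K^3$ with symmetric positive semidefinite $M$.*

*In particular, $\delta_k=(k+1)^{-p}$ with $p>0$ works for all such LSOCCPs and all weakly regular splittings if and only if $p\le1/2$.*

*Proof.* (i) Write $z=z^{k+1}$, $\delta=\delta_k$, $\sigma=\|w^k\|/\delta$ and $N=1+\sigma+2\|z^*\|$. Since $w^k-\delta z\in\partial F(z)$, we have $\langle w^k-\delta z,z-z^*\rangle\ge0$. This gives $\|z-z^*\|\le\sigma+\|z^*\|$. Hence $\|z\|\le N$ and

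$$F(z)\le2\delta N\operatorname{dist}(z,S)\le2\delta N^2.$$

Since also $F(z)\le F_0(z^0)$, we get $F(z)\le c\sqrt\delta\,N$. By Lemma 3.2, $\operatorname{dist}(z,S)=o(N)$ as $k\to\infty$. Our assumption gives $1/\delta_{k+1}-1/\delta_k=O(\delta)$, and therefore

$$F(z)\,(1/\delta_{k+1}-1/\delta_k)=\delta^2\,o(1+\sigma^2).$$

By (2.5) and (2.4), there is $a_0>0$ with $\hat E_k\le E_k-a_0\delta^2\sigma^2$ and $\hat E_k\le\sigma^2/2$. Thus

$$(1+a_0\delta^2)\hat E_k\le E_k-a_0\delta^2\sigma^2/2.$$

Combining the last two displays gives

$$(1+a_0\delta_k^2)E_{k+1}\le E_k+o(\delta_k^2).$$

Finally, $\sum\delta_k^2=\infty$, because $\log(\delta_k/\delta_{k+1})=O(\delta_k^2)$ and $\delta_k\to0$. Hence $E_k\to0$.

(ii) Take $f=\frac12(z_1-1)^2$, $z^0=(1,\frac12,0)$ and

$$B=\begin{pmatrix}1&0&0\\0&0&-1\\0&1&0\end{pmatrix}.$$

This splitting is weakly regular, and $z^*=(1,0,0)$. With $\zeta=z_2+\mathrm iz_3$, the unconstrained steps are

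$$z_1^{k+1}=\frac1{1+\delta_k},\qquad\zeta^{k+1}=\frac{\zeta^k}{1-\mathrm i\delta_k}.$$

They remain in $\mathcal K^3$, so they solve (2.2). But $|\zeta^k|^2=\frac14\prod_{l<k}(1+\delta_l^2)^{-1}$ has a positive limit. □

## 6 Conclusions

For solvable symmetric positive semidefinite problems, vanishing regularization makes block SOR converge to the least-norm solution, with no assumption on the diagonal blocks or on boundedness of the solution set. For controlled splittings, the admissible nonincreasing schedules are exactly (H1) for the LSOCCP, (H2) for finite-dimensional convex constraints, and (H3) in Hilbert spaces.

Two questions remain open. We do not know whether all of (H1) is necessary when each Gauss–Seidel block must be a single second-order cone. For weakly regular splittings we found the sharp power threshold in finite dimensions, but not a characterization of all schedules.
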